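# On the number of slopes of a random face of a cyclic corner polyhedron

Claude

*Autonomous unpublished manuscript*

The master corner polyhedron of the cyclic group of order $n$ can have exponentially many faces with two slopes. Here the slopes of a face chosen at random are considered. For every $k$ and every fixed rational right-hand side, the proportion of faces with at most $k$ slopes is shown to tend to zero as $n$ grows. The same holds for all but $o(n)$ of the right-hand sides in the group. For every right-hand side, the faces with at most $K$ distinct coefficients are an exponentially small proportion. Their number is at most $\gamma(K)^n$ for large $n$, where $\gamma(K)<2$, and no constant below 2 serves for all $K$. The construction also repairs the two-slope fill-in of any extreme inequality of the mixed problem on the group, using at most $30n$ segments.

## 1. Review of the problem

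### 1.1. *The problem* $\mathrm P(G_n,u_0)$

We follow the terminology of Gomory and Johnson [6]. Let $G_n$ be the subgroup of order $n$ of $I=\mathbb R/\mathbb Z$, and let $u_0\in G_n$ be nonzero. The problem $\mathrm P(G_n,u_0)$ asks for non-negative integers $t(u)$ with $\sum u\,t(u)=u_0$. A *face* is an extreme valid inequality $\sum\pi(u)t(u)\ge1$, that is, a nontrivial facet of the convex hull of the solutions.

Except in Corollary 4.2, we identify $G_n$ with $\mathbb Z_n$ and write $f=nu_0$.

**Theorem 1.1** [5], [6, Theorem 1.7]. *The faces are the vertices of the polytope $\mathcal M(f)$ defined by*

$$\pi(0)=0,\qquad \pi(x)+\pi(f-x)=1, \tag{1.1}$$

$$\pi(a)+\pi(b)+\pi(c)\ge1\quad\text{whenever } a+b+c=f. \tag{1.2}$$

Given (1.1), condition (1.2) is subadditivity, and it implies $0\le\pi\le1$. A *triple* will mean three elements, not necessarily distinct, with sum $f$. It is *tight* if (1.2) holds with equality. Thus a face is the only solution of (1.1) and the equations of its tight triples.

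### 1.2. *Slopes*

For a step $h\in\mathbb Z_n$, put
$$\Delta_h(\pi)=\{\pi(x+h)-\pi(x):x\in\mathbb Z_n\}.$$
The *number of slopes* of $\pi$ is $|\Delta_1(\pi)|$. It counts the slopes of the straight-line interpolation of $\pi$.

Gomory and Johnson proved that continuous, piecewise linear minimal functions with two slopes are extreme. They used them to give $2^{n/10-o(n)}$ faces when $u_0=\frac1{10}$ and 20 divides $n$ [6, Example 4.6]. Further families appear in [1], and shooting experiments favour some two-slope faces [7]. Two-slope functions are dense among the continuous minimal functions on $I$ when $u_0$ is rational [3], and every face is the restriction of one [12]. In the other direction, extreme functions with up to 28 slopes were found by computer [11], and any number of slopes is possible [2].

These results do not say how often a given number of slopes occurs. Since the two-slope faces are already exponentially many, it is natural to ask whether faces with few slopes make up a fair share of all faces.

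### 1.3. *The results*

Let $p_k(n,f)$ be the proportion of the faces that have at most $k$ slopes.

**Theorem 1.2.** *Let $k$ be fixed.*

(i) *For each rational $u_0\in(0,1)$, $p_k(n,nu_0)\to0$ as $n\to\infty$ through multiples of the denominator of $u_0$.*

(ii) *The average of $p_k(n,f)$ over all $f\ne0$ tends to $0$ as $n\to\infty$. Hence $p_k(n,f)=o(1)$ for all but $o(n)$ values of $f$.*

Call $\pi$ *$K$-tame* if $|\Delta_h(\pi)|\le K$ for every step $h$. Theorem 1.2 rests on the following two results.

**Theorem 1.3.** *For every $K$ there is a $\gamma<2$ such that, for all large $n$ and all $f\ne0$, at most $\gamma^n$ faces are $K$-tame.*

**Theorem 1.4.** *For every $\gamma<2$ there is a positive integer $K$ such that, for all large $n$ and all $f\neq0$, at least $\gamma^n$ faces have $K\pi$ integer valued.*

A function with at most $K$ values is $K^2$-tame. So the growth constant of the faces with at most $K$ coefficients tends to 2 with $K$, but never reaches it. Comparing the two theorems gives:

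**Corollary 1.5.** *For each $K$, the proportion of faces with at most $K$ distinct coefficients is exponentially small in $n$, uniformly in $f$.*

We do not prove $p_k(n,f)\to0$ for every sequence of right-hand sides, and the proof of Theorem 1.2 gives no useful rate.

One tool from graph theory is needed.

**Theorem 1.6** (triangle removal [14]). *For every $\epsilon>0$ there is a $\delta>0$ such that a graph with $N$ nodes and at most $\delta N^3$ triangles has a set of at most $\epsilon N^2$ edges meeting every triangle.*

## 2. Systems with two variables in each inequality

Let $P\subset\mathbb R^d$ be given by finitely many inequalities $r\cdot y\ge\beta$. The rows $r$ are integer vectors with $\|r\|_1\le2$, and the right-hand sides are arbitrary reals. Let $\Lambda_1,\dots,\Lambda_d$ be sets of at most $K$ real numbers each. Let $\mathcal V$ be the set of vertices of $P$ lying in $\Lambda_1\times\dots\times\Lambda_d$.

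Bounding the number of vertices by a volume is a familiar method (see [4]), and it gives $4^d$ here. Without the lists $\Lambda_i$, the base 4 is best possible [8]. We show that bounded lists lower it.

### 2.1. *Weights of vertices*

For $v\in\mathcal V$ and $S\subset\{1,\dots,d\}$, take the rows tight at $v$ and delete the columns in $S$. Let $W_S(v)$ be the integral of $e^{-\|c\|_1/2}$ over the cone which these rows generate in $\mathbb R^{d-|S|}$.

**Lemma 2.1.** (a) $\sum_{v\in\mathcal V}W_S(v)\le K^{|S|}4^{d-|S|}$.

(b) *If the rows of a nonsingular matrix $B$ have norm at most 2, the integral of $e^{-\|c\|_1/2}$ over their cone is at least $|\det B|$.*

**Proof.** Fix the coordinates in $S$ in one of at most $K^{|S|}$ ways. The members of $\mathcal V$ having those coordinates are vertices of the resulting slice of $P$, and the cones are their normal cones. These have disjoint interiors, and the integral over the whole space is $4^{d-|S|}$. This proves (a).

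For (b), substitute $c=\sum\mu_rr$ and use $\|c\|_1/2\le\sum\mu_r$. ∎

A row $\pm e_i$ may be doubled before (b) is applied.

### 2.2. *Vertices with listed coordinates*

**Theorem 2.2.** *For every $K$ there is an integer $M$ such that $|\mathcal V|\le3\cdot4^d\,2^{-J/2}$, where $J=\lfloor d/(8M)\rfloor$.*

**Proof.** Put $L=(44K)^2$. Choose $M$ so large that $D=\lceil\log_2(44MK)\rceil$ satisfies $D^{2L}\le M/2$. By Lemma 2.1 we may assume $J\ge1$, and then $d/J\le16M$. Summing Lemma 2.1(a) over $S$ gives

$$\sum_{v\in\mathcal V}\ \sum_{|S|=J}W_S(v)\le\binom dJK^J4^{d-J}\le(11MK)^J4^d. \tag{2.1}$$

For each $v$, choose a basis $B$ of tight rows, doubling any row $\pm e_i$. The rows $\pm e_i\pm e_j$ of $B$ are the edges of a graph on $\{1,\dots,d\}$. Let $\kappa$ be its number of components. Each component gives a square diagonal block of $B$ with even row sums, so $|\det B|\ge2^\kappa$. By Lemma 2.1 with $S$ empty, at most $4^d2^{-J/2}$ vertices have $\kappa\ge J/2$.

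Now let $\kappa<J/2$. We will show that

$$\sum_{|S|=J}W_S(v)\ge(22MK)^J. \tag{2.2}$$

By (2.1) there are then at most $4^d2^{-J}$ such vertices, and the theorem follows.

Choose a rooted spanning tree in each component. While some tree has at least $M$ edges, take a lowest node with at least $M$ edges below it. Each branch hanging from this node has at most $M$ edges. Remove whole branches until at least $M$, and hence fewer than $2M$, edges have been removed. Call the removed subtree a *piece*. The chosen node is its *top*, and stays in the tree.

The pieces are edge-disjoint and contain at least $d-M\kappa\ge d/2$ edges, so there are at least $2J$ of them. There are two cases.

*Case* (i): *there are $J$ pieces each having a node of degree greater than $D$ within the piece.* Let $S$ be a set of $J$ nodes containing one such node from each. More than $DJ$ edges of the forest meet $S$, so at least $(D-1)J$ nodes $i\notin S$ are adjacent to $S$.

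After the columns $S$ are deleted, each such $i$ supplies a tight row $\pm e_i$. Double these rows and complete them to a basis with other tight rows. Then $W_S(v)\ge2^{(D-1)J}\ge(22MK)^J$, which gives (2.2).

*Case* (ii): *there are $J$ pieces with all degrees at most $D$.* Number them $1,\dots,J$ in the reverse of the order of removal. Each has at least $M-D^{2L}\ge M/2$ nodes at distance $2L$ or more from its top. Choose such a node $i_j$ in piece $j$, and let $S=\{i_1,\dots,i_J\}$. This yields at least $(M/2)^J$ different sets $S$. It suffices to prove $W_S(v)\ge L^{J/2}$ for each of them.

Let $U_j$ consist of $i_1,\dots,i_j$ and their ancestors, with $U_0$ empty, and put $V_j=U_j\setminus U_{j-1}$. By the order of removal, no node of piece $j$ other than its top lies in $U_{j-1}$. Hence $V_j$ is an upward path starting at $i_j$. It has at least $2L$ nodes and contains no other member of $S$.

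Let $P_j$ be the set of rows for the edges joining the nodes of $V_j$ to their parents. These rows are supported in $U_j$. Consider them on the columns $V_j\setminus\{i_j\}$.

If $V_j$ contains a root, they form a nonsingular square matrix. This happens for at most $\kappa$ indices $j$.

For any other $j$ there is one extra row, and each column has exactly two nonzero entries $\pm1$, in consecutive rows. The rows therefore satisfy just one linear relation, up to scale, and all its coefficients are $\pm1$. Fix $L$ rows whose coefficients have the same sign. Omitting any one of them leaves a nonsingular matrix.

Make such an omission for every $j$ of the second kind. Then add a fixed set of tight rows forming a basis on the columns outside $U_J$. We obtain at least $L^{J-\kappa}$ nonsingular, block triangular, integer matrices on the columns outside $S$.

Their cones have disjoint interiors. For suppose that a point has positive coefficient vectors $\mu,\mu'$ in two of these bases, and let $j$ be the last index at which the omitted rows differ. By triangularity, $\mu=\mu'$ on the added rows and on all blocks after $j$. So $\mu-\mu'$, restricted to $P_j$, is a multiple of the relation. But it has opposite signs at the two omitted rows, which is impossible.

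Lemma 2.1(b) now gives $W_S(v)\ge L^{J-\kappa}\ge L^{J/2}$. ∎

## 3. Tame faces

Two lemmas reduce Theorem 1.3 to Theorem 2.2. The first supplies the lists.

**Lemma 3.1.** *For fixed $K$, the $K$-tame faces can be divided into $e^{o(n)}$ classes so that, within a class, each $\pi(x)$ lies in a fixed list of at most $K$ numbers.*

**Proof.** Let $s_1,\dots,s_j$ be the distinct values of $\pi(x+1)-\pi(x)$ for $0\le x\le n-2$, so $j\le K$. Each $\pi(x)$ is a combination of the $s_i$ with integer coefficients between 0 and $n$, and the resulting linear map $s\mapsto\pi$ is one-to-one.

Hence (1.1) and the tight triples determine $s$ by equations whose coefficients are at most $3n$. By Cramer's rule, the values of $\pi$ have a common denominator at most $K!(3n)^K$. So all values and their differences lie in a fixed set of $n^{O(K)}$ rationals.

Let $q=\lceil\sqrt n\rceil$. Classify $\pi$ by the values $\pi(iq)$ and the sets $\Delta_h(\pi)$, for $0\le i,h<q$. There are $n^{O(K^2\sqrt n)}$ classes, and $\pi(iq+h)\in\pi(iq)+\Delta_h(\pi)$. ∎

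The second lemma removes one variable from each triple that is needed. Its proof adapts the graph which Král', Serra and Vena [13] used for Green's arithmetic removal lemma [9].

**Lemma 3.2.** *Fix $K$ and $0<\eta<1$, and let $n$ be large. Every $K$-tame face $\pi$ has a set $H=f-H$, with $|H|\le5\eta n$ and containing all solutions of $2x=f$, such that $\pi$ is determined by* (1.1), *its values on $H$, and its tight triples which meet $H$.*

**Proof.** Choose $D$ with $(1-\eta^2)^{D/2}\le\eta$. Call $a$ *heavy* if $\pi(a)+\pi(b)=\pi(a+b)$ for more than $D$ elements $b$, and *light* otherwise.

A heavy element is completed to a tight triple by at least $D/2$ disjoint sets $\{b,c\}$. Put each element into a set $Z$ independently with probability $\eta$. Then add to $Z$ every heavy element for which none of these sets was chosen entirely. The expected size is at most $2\eta n$, so we can fix such a $Z$ with $|Z|\le2\eta n$.

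Next let $\Gamma=\{(x,\pi(x))\}\subset\mathbb Z_n\times\mathbb R$. By (1.1), $\Gamma=(f,1)-\Gamma$, and so
$$|\Gamma+\Gamma|=|\Gamma-\Gamma|=\sum_h|\Delta_h(\pi)|\le Kn.$$
Form a tripartite graph whose parts are $\Gamma$ and two copies of $\Gamma+\Gamma$. For $x,y,z$ in the respective parts, join

- $x$ to $y$ if $y-x=(a,\pi(a))$ with $a$ light;
- $y$ to $z$ if $z-y\in\Gamma$;
- $x$ to $z$ if $z-x\in\Gamma$.

The triangles correspond to a choice of $x$ and a tight triple $(a,b,c)$ with $a$ light. There are at most $Dn^2$ of them, and the graph has between $n$ and $(2K+1)n$ nodes.

Take a maximal family of disjoint tight triples, each containing a light element. Each member gives $n$ triangles, and all these triangles are edge-disjoint. By Theorem 1.6, the family has $o(n)$ members. Let $H$ consist of $Z$, the elements of this family and the solutions of $2x=f$, together with their reflections under $x\mapsto f-x$.

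Suppose that $\pi+\psi$ satisfies the stated equations. Then $\psi$ vanishes on $H$, and by the choice of $Z$ it vanishes at every heavy element. A tight triple either consists of heavy elements or, by maximality, meets $H$. So $\psi$ sums to zero over every tight triple. Since $\pi$ is a face, $\psi=0$. ∎

**Proof of Theorem 1.3.** Fix a class from Lemma 3.1, a set $H$ from Lemma 3.2, and the values on $H$. For small $\eta$, the number of ways to do this is at most
$$e^{o(n)}\sum_{j\le5\eta n}\binom njK^j\le e^{(\epsilon(\eta)+o(1))n},$$
where $\epsilon(\eta)\to0$ as $\eta\to0$.

Use (1.1) to retain one variable from each pair $\{x,f-x\}$ outside $H$. There are $d\le n/2$ such variables. The inequalities (1.2) for the triples meeting $H$ have integer rows of norm at most 2. By Lemma 3.2, each face being counted is a vertex of this system, and its coordinates lie in the lists.

Theorem 2.2 bounds the number of these vertices by $O(2^{\,n-n/(32M)})$. Since $M$ depends only on $K$, a small enough $\eta$ completes the proof. ∎

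## 4. Generating faces with bounded denominators

### 4.1. *A median construction*

We first show how to make a subadditive function satisfy (1.1). A related switch between a function and its complement, made at the level $\frac12$, is used in [3, 12].

**Lemma 4.1.** *Let $G$ be an abelian group and $f\in G$. Let $\phi\ge0$ be subadditive on $G$, with $\phi(0)=0$ and $\phi(f)=1$. Let $\rho:G\to[\frac13,\frac23]$ satisfy $\rho(x)+\rho(f-x)=1$ and*

$$\rho(x+y)\le\rho(x)+\phi(y),\qquad x,y\in G. \tag{4.1}$$

*Put $\phi^*(x)=1-\phi(f-x)$. Then $\pi=\min\{\phi,\max\{\rho,\phi^*\}\}$ satisfies* (1.1) *and* (1.2).

**Proof.** Since $\phi^*\le\phi$, the function $\pi$ is the median of $\phi,\rho,\phi^*$. The operation $\sigma\mapsto1-\sigma(f-\cdot)$ permutes these three functions, so it fixes $\pi$. Also $\pi(0)=0$.

All three functions satisfy (4.1) in place of $\rho$, and so $\pi$ does. Let $a+b+c=f$. If $\pi=\phi$ at one of these points, say $a$, then $\pi(a)+\pi(b)\ge\pi(a+b)=1-\pi(c)$. Otherwise all three values are at least $\frac13$. ∎

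We digress to apply this to the problem $\mathrm P^+_-(G_n,u_0)$ with continuous variables. In [6, Section 4], the two-slope fill-in is repaired when (1.1) fails on just one pair of intervals, subject to a further condition. The lemma needs neither restriction.

**Corollary 4.2.** *Let $u_0\in I$ be any nonzero point, and let $(\pi,\pi^+,\pi^-)$ be extreme for $\mathrm P^+_-(G_n,u_0)$. Then $\pi$ extends from $G_n$ to a continuous function having at most $30n$ segments, all of slope $\pi^+$ or $-\pi^-$, which with $\pi^+,\pi^-$ is extreme for $\mathrm P^+_-(I,u_0)$.*

**Proof.** Let $\phi$ be the two-slope fill-in. By [6, Theorems 1.8 and 1.10], it is subadditive and $\phi(u_0)=1$.

We have $1/\pi^++1/\pi^-\ge1/n$. For $u_0\notin G_n$ this follows from [6, (1.20), (1.21)]. For $u_0\in G_n$ it follows from $\pi^+=n\pi(1/n)\le n$.

Let $\rho$ have period $1/(3n)$, rising once with slope $\pi^+$ and falling once with slope $-\pi^-$ in each period. Place it so that $(u_0/2,\frac12)$ is the midpoint of a rising segment. Then $\rho(x)+\rho(u_0-x)=1$, and the total height of $\rho$ is at most $\frac13$. Since $\rho$ is invariant under $G_n$, the definition of the fill-in gives (4.1).

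The median is therefore a minimal function with the two given slopes. It is extreme by [6, Theorem 3.3 and Corollary 3.5]. It is at most $\phi$, so it agrees with $\pi$ on $G_n$ by the minimality of $(\pi,\pi^+,\pi^-)$.

Finally, $\phi,\rho,\phi^*$ have at most $10n$ break points in all. Between consecutive break points they cross at most twice. ∎

For $u_0\in G_n$, the existence of a two-slope extension is due to Köppe and Zhou [12]. The number of segments in their construction depends on the smallest positive slack in (1.2).

### 4.2. *The function* $\phi$

We return to $\mathbb Z_n$ and prepare the proof of Theorem 1.4. Fix an integer $t\ge2$ and put $p=2t^2+4t$. For an integer $m>p$, let

$$w(s)=\frac1{3(m+s)},\qquad w_-=w(4t),\qquad w_+=w(-4t),\qquad\omega=t^2(w_+-w_-).$$

The function $w$ is strictly convex for $|s|<m$. Fix $m$ so large that

$$\omega+w_+\le2w_-. \tag{4.2}$$

Fix a multiple $g$ of $p$ with $g>32tm$. For each integer $|s|\le4t$, give the step $h_s=g+s$ the cost $w(s)$. Let $Q$ be a common denominator of $\frac13$ and these costs, and put $C=6m(g+4t)$. None of these numbers depends on $n$ or $f$.

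Let $n>2C$. Replacing $x$ by $-x$ if necessary, we may assume $n/2\le f<n$. Let $\phi(x)$ be the smaller of 1 and the least cost of writing $x\in\mathbb Z_n$ as a sum of steps $h_s$. Then $\phi$ is subadditive and $\phi(0)=0$. A sum of cost less than 1 has fewer than $6m$ terms, so $\phi=1$ outside $[0,C]$. In particular $\phi(f)=1$. Moreover,

$$\phi\big((m+s)h_s\big)=\tfrac13,\qquad\phi(h_s)=w(s). \tag{4.3}$$

Indeed, a representation of $(m+s)h_s$ with $j<6m$ terms has $|j-m-s|\,g\le32tm$, and so $j=m+s$. Convexity then shows that its cost is at least $(m+s)w(s)=\frac13$. The second equation follows from the first by subadditivity.

Put $N=\{x:\phi(x)<\frac13\}$. This set has bounded size and contains 0.

### 4.3. *A set on which the values are forced*

**Lemma 4.3.** *Fix $0<\eta<1$. For large $n$ there is a set $R\subset\mathbb Z_n$, disjoint from $E=[0,C]\cup[f-C,f]$ and with $|R|\le2\eta n$, such that:*

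(a) *$R+R$ is the complement of $f-N$;*

(b) *a real function on $R$ which sums to 1 over every triple in $R$ is identically $\frac13$.*

**Proof.** Put each element into a set $R_0$ independently with probability $\eta$. Let $R$ consist of those $x\in R_0\setminus E$ for which $f-x-N$ misses $R_0$. Then $R+R$ misses $f-N$. With probability tending to 1, we have $|R|\le2\eta n$ and the following property.

$(*)$ *If $|X|+|Y|\le4$ and $X+Y$ misses $f-N$, there is a $z$ with $X+z\subset R$ and $Y-z\subset R$.*

To see this, fix $X$ and $Y$. For a given $z$, we need at most four points to lie in $R_0\setminus E$, and at most $4|N|$ points to lie outside $R_0$. A conflict between these demands either puts a point of $X+Y$ in $f-N$, or determines $2z$. So for all but boundedly many $z$, the demands are met with probability at least $\eta^4(1-\eta)^{4|N|}$.

Each element is involved for boundedly many $z$. Hence $\Omega(n)$ of these events are independent, and they all fail with exponentially small probability. There are only $O(n^4)$ pairs $X,Y$, which proves $(*)$.

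Taking $X=\{0\}$ and $Y=\{f-x\}$, with $x\notin N$, gives (a).

For (b), let $\sigma$ be such a function. Suppose that $a,a',b,b'\in R$ and $a-a'=b-b'=h$. Since $R$ misses $N$, we may apply $(*)$ to $X=\{0,h\}$ and $Y=\{f-a,f-b\}$. The triples $(a,z,f-a-z)$ and $(a',z+h,f-a-z)$, and the corresponding two for $b$, give
$$\sigma(a)-\sigma(a')=\sigma(z+h)-\sigma(z)=\sigma(b)-\sigma(b').$$

Thus this difference is a function of $h$ alone. Applying $(*)$ with $X=\{0,h,h+h'\}$ and $Y$ empty shows that it is defined on all of $\mathbb Z_n$ and is additive. It is therefore zero, and $\sigma$ is constant. By (a), $R$ contains a triple, so the constant is $\frac13$. ∎

### 4.4. *Staircases*

A *strip* is a set of integers $A=jp+\{0,\dots,2t^2-1\}$. It consists of $t$ *blocks* of $2t$ consecutive integers. A *design* makes two kinds of choice.

First, in each block it declares $t$ points *low* and the other $t$ points *high*.

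Second, it chooses a path for each strip $A$. Let $a_1<\dots<a_{t^2}$ be the low points of $A$, and $b_1<\dots<b_{t^2}$ the high points of $A+g$. The path runs from $(1,1)$ to $(t^2,t^2)$, increasing one index by 1 at each move. For $1\le\nu<t$ it must pass through $(\nu t,\nu t)$, $(\nu t,\nu t+1)$ and $(\nu t+1,\nu t+1)$.

The total number of choices for one strip is

$$\left[\binom{2t}{t}\binom{2t-2}{t-1}\right]^t. \tag{4.4}$$

If $(i,j)$ is on the path, then $|b_j-a_i-g|<4t$, so $b_j-a_i$ is one of the steps $h_s$. Define $\rho_0$ on all strips by requiring

$$\rho_0(b_j)-\rho_0(a_i)=w(b_j-a_i-g)\quad\text{along each path},\qquad\min_i\rho_0(a_i)=\tfrac13. \tag{4.5}$$

These conditions determine $\rho_0$. Part (a) below is the usual optimality argument for the north-west corner rule [10].

**Lemma 4.4.** (a) *For $(i,j)$ off the path, $\rho_0(b_j)-\rho_0(a_i)<w(b_j-a_i-g)$.*

(b) *The low values lie in $[\frac13,\frac13+\omega]$ and the high values in $[\frac13+w_-,\frac13+2w_-]$. These intervals are disjoint.*

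(c) *If $x,y$ lie in strips and $y-x$ is a sum of steps $h_s$, then $\rho_0(y)-\rho_0(x)$ is at most the cost of that sum.*

**Proof.** Let $\sigma(i,j)=w(b_j-a_i-g)-\rho_0(b_j)+\rho_0(a_i)$. By strict convexity,
$$\sigma(i,j-1)+\sigma(i',j)<\sigma(i,j)+\sigma(i',j-1),\qquad i<i'.$$
Suppose that $j$ exceeds all columns of the path in row $i$. The path moves from column $j-1$ to column $j$ in some row $i'>i$, and so $\sigma(i,j)>\sigma(i,j-1)$. Induction on $j$ gives $\sigma(i,j)>0$. The other side of the path is treated by interchanging rows and columns. This proves (a).

Consecutive low points are joined by the path to a common high point, so their values differ by at most $w_+-w_-$. Together with (4.2), this gives (b).

By (b), part (c) is immediate for a sum of two or more steps. It is also immediate for one step, unless $x$ is low and $y$ is high. In that case, let $x\in A$. The gaps between strips force $y\in A+g$, and (a) or (4.5) applies. ∎

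### 4.5. *Proof of Theorem* 1.4

On the circle $\mathbb R/n\mathbb Z$, mark the points of $R\cup(f-R)$ and the four points $0$, $f$, $f/2$, $(f+n)/2$. Call a strip *clean* if it lies between $f/2$ and $(f+n)/2$ and is farther than $C$ from every marked point. Call $A$ *inner* if $A-g$, $A$ and $A+g$ are all clean.

There are at least $(1-O(\eta)-o(1))\,n/(2p)$ inner strips, where the implied constant depends only on $t,m,g$. Fix the choices of the design on all other strips, and let them vary on the inner strips.

**A point of $\mathcal M(f)$.** Let $U$ consist of the clean strips, $R$, and their reflections under $x\mapsto f-x$. Extend $\rho_0$ from the clean strips to $U$ by setting $\rho_0=\frac13$ on $R$ and $\rho_0(f-x)=1-\rho_0(x)$. All values lie in $[\frac13,\frac23]$.

We claim that $\rho_0(y)-\rho_0(x)\le\phi(y-x)$ on $U$. Only $y-x\in N$ needs checking, and then $x$ and $y$ are within distance $C$. If both lie in clean strips, or both in their reflections, Lemma 4.4(c) applies. Otherwise both lie in $R\cup(f-R)$, and Lemma 4.3(a) excludes the only bad case, $x\in R$ and $y\in f-R$.

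Now put
$$\rho_1(x)=\min\Big\{\tfrac23,\ \min_{u\in U}\big(\rho_0(u)+\phi(x-u)\big)\Big\},\qquad\rho(x)=\tfrac12\big(\rho_1(x)+1-\rho_1(f-x)\big).$$
Then $\rho$ extends $\rho_0$ and meets the conditions of Lemma 4.1. Let $\pi\in\mathcal M(f)$ be the resulting median. We have $\pi=\phi$ on $N$, and $\pi=\rho_0$ on $U$ because $U$ misses $E$.

**A vertex which retains the design.** Write $\pi$ as a convex combination of vertices with positive weights, and let $\pi'$ be one of them. Any inequality valid on $\mathcal M(f)$ and tight at $\pi$ is tight at $\pi'$. We draw four conclusions in turn.

1. By Lemma 4.3(b), $\pi'=\frac13$ on $R$. By Lemma 4.3(a), $\pi'\ge\frac13$ outside $N$, with equality wherever $\pi=\frac13$.

2. By (4.3) and Lemma 4.3(a), there are $r,r'\in R$ with $r+r'+(m+s)h_s=f$. The corresponding inequality is tight at $\pi$, so $\pi'(h_s)=w(s)$.

3. Subadditivity now gives $\pi'\le\phi$. This holds for every vertex in the combination, and $\pi=\phi$ on $N$. Hence $\pi'=\phi$ on $N$.

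4. If $A$ and $A+g$ are clean, the triples $(a_i,\,b_j-a_i,\,f-b_j)$ along the path are tight at $\pi$. By 1 and 2, $\pi'$ satisfies (4.5) there. So $\pi'=\rho_0$ on the low points of $A$ and the high points of $A+g$.

In particular $\pi'=\rho_0$ on every inner strip. By Lemma 4.4(b), $\pi'$ reveals which points are low. By Lemma 4.4(a), it then reveals the paths. Thus different designs give different faces.

**The denominators.** Every triple tight at $\pi'$ either meets $N$ or has all three values equal to $\frac13$. In both cases one of its values is a multiple of $1/Q$.

Let $\chi$ be an odd function of period $1/Q$ which vanishes exactly at the multiples of $1/(2Q)$. Then $\chi\circ\pi'$ sums to zero over every tight triple and over every pair $x,f-x$, and it vanishes at 0. Since $\pi'$ is a vertex, $\chi\circ\pi'=0$. So $2Q\pi'$ is integer valued.

**The count.** By (4.4), the number of faces obtained is at least
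$$\left[\binom{2t}{t}\binom{2t-2}{t-1}\right]^{(1-O(\eta)-o(1))\,n/(4t+8)}.$$
The bracket equals $2^{4t-O(\log t)}$. Given $\gamma<2$, choose $t$ large, then $m$ and $g$, and then $\eta$ small. The theorem follows with $K=2Q$. ∎

## 5. The slopes of a random face

It remains to pass from all steps to the single step 1. We use the fact that automorphisms of the group carry faces to faces [5]. Let $\mathcal U$ be the group of units of $\mathbb Z_n$.

**Lemma 5.1.** *For every $k$ and $\delta>0$ there is a $K$, independent of $n$, with the following property. If $|\Delta_v(\pi)|\le k$ for at least $\delta|\mathcal U|$ units $v$, then $\pi$ is $K$-tame.*

**Proof.** Let $r(x)$ be the number of ways to write $x$ as an ordered sum of two units. When $n$ is a power of a prime $\ell$, we have $r(x)=n(\ell-1)/\ell$ if $\ell$ divides $x$, and $r(x)=n(\ell-2)/\ell$ otherwise. By the Chinese remainder theorem, for general $n$,
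$$\sum_xr(x)^2=\frac{|\mathcal U|^4}{n}\prod_{\ell\mid n}\Big(1+\frac1{(\ell-1)^3}\Big)\le\frac{3|\mathcal U|^4}{n}.$$
Let $V$ be the given set of units. The Cauchy–Schwarz inequality gives $|V+V|\ge\delta^4n/3$.

Join two elements of $\mathbb Z_n$ when their difference lies in $V\cup(-V)$. This graph is connected, and each ball of radius 2 has at least $\delta^4n/3$ points. Along a shortest path, the balls about every fifth point are disjoint. Hence the diameter is less than $15/\delta^4$.

Since $\Delta_{-h}=-\Delta_h$ and $\Delta_{h+h'}\subset\Delta_h+\Delta_{h'}$, we may take $K=k^{\lceil15/\delta^4\rceil}$. ∎

**Proof of Theorem 1.2.** For a unit $v$, replacing $\pi(x)$ by $\pi(vx)$ is a bijection from the faces for $f$ to the faces for $v^{-1}f$. The image of $\pi$ has $|\Delta_v(\pi)|$ slopes. So the average of $p_k(n,v^{-1}f)$ over $v\in\mathcal U$ is the probability that $|\Delta_v(\pi)|\le k$, where $v$ is a random unit and $\pi$ is an independent random face for $f$.

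Fix $\delta>0$ and take $K$ from Lemma 5.1. This probability is at most $\delta$ plus the proportion of $K$-tame faces. By Theorems 1.3 and 1.4, that proportion tends to zero uniformly in $f$.

The element $v^{-1}f$ is uniformly distributed among the elements having the same order as $f$. Since $\delta$ was arbitrary, the average of $p_k(n,\cdot)$ over the elements of order $q$ tends to zero, uniformly over the divisors $q>1$ of $n$. This proves (ii).

If $u_0$ has fixed denominator $q$, there are fewer than $q$ elements of order $q$. So each term of that average tends to zero, which proves (i). ∎

**Example 5.2.** Let $u_0=\frac1{10}$ and let $n$ be a multiple of 20, as in [6, Example 4.6]. The two-slope family given there has $\binom{n/10}{n/20}$ members, while the polyhedron has at least $2^{n-o(n)}$ faces. By Theorem 1.2(i), the number of slopes of a random face tends to infinity in probability. Yet, by Corollary 4.2, every one of these faces is obtained by restricting to $G_n$ a two-slope extreme function with at most $30n$ segments.
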